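\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\one}{\mathbf{1}}

\title{Synthetic Control and Factor Models Are Insensitive to\\ Functional Form Only under Two-Way Mixtures}
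\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control methods (SCMs) rest on an assumption about expected outcomes, and such an assumption can hold in levels yet fail in logarithms. The choice of scale is immaterial if the treated unit's distribution is a mixture of the donors' distributions. We study the converse question: what must be true if an SCM, or the linear factor model behind it, is valid in every scale, when weights, factors and loadings may all change with the scale? We obtain three results. First, the treated distribution must be a fixed mixture of the $J$ donors plus a correction of rank at most $J-1$. This bound is sharp, and for sufficiently rich donors the mixture model is necessary and sufficient. Second, our main theorem shows that a factor model holds approximately in every scale if and only if the distributions are close to a signed \emph{two-way mixture}: unit types with time-varying laws plus time regimes with unit-specific laws. With $r$ factors, $54r$ types and regimes suffice. The error grows by a factor of at most $8$ when all binary recodings are allowed, and by a factor of sharp order $\sqrt r$ for monotone transformations. These bounds do not depend on the size of the panel or the strength of the factors. Third, insensitivity to functional form identifies the counterfactual distribution through a synthetic difference-in-differences formula. In large factor panels, it allows that distribution to be estimated at a nearly parametric rate from one observation per unit and period, without stationarity.
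\end{abstract}

\section{Introduction}

Synthetic control methods \citep[SCMs,][]{AG2003,ADH2010} predict the untreated outcome of a treated unit from a weighted average of untreated units, called donors. They are usually justified in one of two ways. Either some weights are assumed to reproduce the treated unit's expected outcome in every period, or expected outcomes are assumed to follow a linear factor model.

Both justifications refer to a particular scale. A study of tobacco policy could use sales, log sales or top-coded sales, and economic theory rarely says in which of these a linear relation should hold. An analyst who does not defend one scale is relying on the method being valid whichever scale is chosen. For difference-in-differences, \citet{RS2023} determined exactly what this requires. To our knowledge, no such result is available for SCMs or factor models.

\citet{KO2023} supply a sufficient condition. They replace linearity of expected outcomes by a mixture model, in which the treated unit's outcome distribution is a fixed convex combination of the donors' distributions. One weight vector then balances every moment, which is the basis of their moment matching estimator. They argue that this model is closely related to the linear factor model, drawing on the sufficient conditions of \citet{Shi2022}. Their work raises the question of how far the mixture model is necessary.

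The difficulty is that the weights are not given in advance. Parallel trends is one fixed linear restriction, so it passes from transformations to distribution functions by subtraction. An SCM may use different weights in levels and in logarithms, and a factor model may have different loadings and factors in each scale. Moreover, these models are only approximations. A characterization is of little use if it breaks down under small errors or weak factors.

We show that insensitivity to functional form forces the distribution $F_{jt}$ of unit $j$ in period $t$ to have the form
\[
F_{jt}=\sum_{f}\zeta_{jf}\,G_{ft}+\sum_{f}\lambda_{tf}\,H_{jf},
\]
with few terms and with signed measures $G_{ft}$ and $H_{jf}$. The first sum has the structure used by \citet{KO2023}. The second is its transpose, and nothing else is needed. The main results are the following.

\begin{itemize}
\item \textbf{Necessity of mixtures.} If SC weights exist in every monotone scale, then the mixture model holds up to a correction of rank $J-1$, and it holds exactly for rich donors (Theorem~\ref{thm:sc}). Unit and time weights computed from means in one scale recover the whole counterfactual distribution (Corollary~\ref{cor:sdid}). There is an approximate version with no loss in the error (Theorem~\ref{thm:scapprox}).
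\item \textbf{Dimension-free equivalence.} A panel is close to a factor model in every scale if and only if it is close to a two-way mixture. The constants depend neither on the numbers of units and periods nor on the factor strengths (Theorem~\ref{thm:main}).
\item \textbf{Estimation.} If a factor model holds in every scale, then the counterfactual distribution of one unit at one date can be estimated from a single draw per cell, at a rate optimal in the panel dimensions up to logarithms (Theorem~\ref{thm:est}).
\end{itemize}

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:sc} treats SC weights, Section~\ref{sec:factor} factor models, and Section~\ref{sec:est} estimation. Section~\ref{sec:disc} discusses fine-grained models and the limits of the results. Longer proofs are in the appendices.

\medskip
\textbf{Related work.}
The closest econometric result is that of \citet{RS2023}, who build on the invariance criterion of \citet{AI2006}. They prove that parallel trends holds under all strictly monotone transformations if and only if $F_{jt}=\theta G_t+(1-\theta)H_j$. A two-way mixture is the counterpart of this model when loadings and factors are unknown.

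Mixtures of donor distributions are assumed, or derived from individual-level conditions, by \citet{Shi2022}, \citet{Naz2023}, \citet{KO2023} and \citet{Liu2026}, while \citet{Gun2023} averages quantile functions. These papers give sufficient conditions. The combination of unit and time weights that appears below is the synthetic difference-in-differences (SDID) of \citet{Ark2021}.

Our \emph{exact} statements use a classical lemma of \citet{Fla1962} on spaces of matrices of bounded rank; see also \citet{FR2004}. The rank bound $J-1$ and the alternating example that attains it come from the theory of locally linearly dependent operators \citep{Ami1965,BS1999}. In that part, our contribution is the connection to SCMs and its consequences for identification.

The \emph{approximate} statements need other tools, because Flanders' argument is unstable when singular values are small. The noncommutative Grothendieck inequality \citep{Pis2012} and the noncommutative Khintchine inequalities \citep{PR2017,Cad2018} also produce row-plus-column decompositions. They are stated in norms or quasi-norms that include the leading singular values. Our bound involves only the trailing singular values and is uniform over transformations. Its proof combines operator scaling \citep{Gur2004,FSG2022}, the fixed-point equations of \citet{HRS2007}, an equivalence argument in the style of \citet{KW1960}, and the Gaussian rounding of \citet{Rie1974}.

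On estimation, \citet{Choi2024} complete matrices of distributions by nearest neighbors. \citet{WW2026} obtain nearly parametric average error with a bounded number of draws per cell under low multilinear rank. That assumption is stronger than ours: already for $F_{jt}=(G_t+H_j)/2$, all three multilinear ranks can grow with the panel. Our estimator applies the singular value truncation of \citet{ASS2018} to a particular family of moments.

\section{Problem Setting}\label{sec:setting}

There are $N=J+1$ units $j=0,\dots,J$, with $J\ge2$, and periods $t=1,\dots,T$. Unit $0$ is treated after period $T_0$, and the other units are donors. We write $\Delta^J$ for the probability simplex in $\R^J$.

\subsection{Potential Outcomes and Scales}

Let $F_{jt}$ be the law of the untreated outcome $Y_{jt}$, conditional on any common shocks. We regard $F=(F_{jt})$ as an $N\times T$ array of measures, and we do not restrict how it varies over time. The untreated outcomes of unit $0$ after $T_0$ are unobserved. Outcomes lie in $[0,1]$, which can always be arranged by an increasing transformation.

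A \emph{scale} is a strictly increasing function $g:[0,1]\to\R$. For an array $D$ of finite signed measures and a bounded Borel function $g$, put
\[
D(g)=\Big(\int g\,dD_{jt}\Big)_{j,t}.
\]
Thus $F(g)$ is the matrix of expected outcomes in the scale $g$.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_\op$ the operator norm, and $\sigma_k$ the $k$th largest singular value. We set $\dist_r(X)=\min_{\rank Z\le r}\|X-Z\|$. Projections are orthogonal, and $P^\perp=I-P$. The letters $C$ and $c$ denote positive absolute constants.

\subsection{Recap of the Models}

The SC assumption in the scale $g$ is that some $w\in\Delta^J$ satisfies
\begin{equation}\label{eq:sc}
F_{0t}(g)=\sum_{j=1}^Jw_jF_{jt}(g)\qquad\text{for all }t.
\end{equation}
The $r$-factor model in the scale $g$ is that $\rank F(g)\le r$, where additive unit and time effects count as factors. The mixture model of \citet{KO2023} is that some $w\in\Delta^J$ satisfies
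\begin{equation}\label{eq:mix}
F_{0t}=\sum_{j=1}^Jw_jF_{jt}\qquad\text{for all }t.
\end{equation}

\begin{definition}
An array $D$ is a \emph{two-way mixture of order $k$} if
\[
D_{jt}=\sum_{f=1}^k\zeta_{jf}G_{ft}+\sum_{f=1}^k\lambda_{tf}H_{jf}
\]
for real numbers $\zeta_{jf},\lambda_{tf}$ and finite signed measures $G_{ft},H_{jf}$.
\end{definition}

In the first sum, each unit is a fixed combination of \emph{types}, whose laws move freely over time. In the second, each period is a combination of \emph{regimes}, whose laws differ freely across units. An equivalent condition is that $P^\perp DQ^\perp=0$ for projections $P,Q$ of rank at most $k$. Indeed, one may project onto the column spaces of $\zeta$ and $\lambda$, and conversely that condition gives $D=PD+P^\perp DQ$.

\section{Identification with Scale-Specific Weights}\label{sec:sc}

This section does not assume a factor model.

\subsection{Necessity of Mixture Models}

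\begin{assumption}\label{asm:sc}
For every scale $g$, some $w\in\Delta^J$, possibly depending on $g$, satisfies \eqref{eq:sc}.
\end{assumption}

Let $V(g)\subset\R^T$ be the span of the differences between the donors' mean paths $(F_{jt}(g))_t$. Let $q\le J-1$ be the largest dimension of $V(g)$ over all scales, and call a scale \emph{regular} if it attains $q$. Regularity depends on the donors alone.

\begin{theorem}\label{thm:sc}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{asm:sc}, let $g_0$ be regular and let $w\in\Delta^J$ satisfy \eqref{eq:sc} for $g_0$. Then there are signed measures $H_1,\dots,H_q$ such that
\begin{equation}\label{eq:corr}
F_{0t}=\sum_{j=1}^Jw_jF_{jt}+\sum_{f=1}^q\lambda_{tf}H_f\qquad\text{for all }t,
\end{equation}
where the columns of $\lambda$ form a basis of $V(g_0)$.
\item[(ii)] Suppose that, for every nonzero $a\in\R^J$ with $\sum_ja_j=0$, the measures $\sum_ja_jF_{jt}$, $t=1,\dots,T$, span a space of dimension at least $2J-1$. Then Assumption~\ref{asm:sc} holds if and only if the mixture model \eqref{eq:mix} holds.
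\item[(iii)] For every $J$, there is a panel satisfying Assumption~\ref{asm:sc} in which every representation of the form \eqref{eq:corr}, for any $w\in\Delta^J$ and any $\lambda$, needs $J-1$ correction terms.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The condition in (ii) holds, for example, if the donors' laws in some $2J-1$ periods are linearly independent. For such donors, the mixture model says exactly that the usual SC assumption does not depend on functional form.

\begin{remark}[The correction matters]
Let two donors have outcomes identically $0$ and $1$, and let the treated unit's outcome be identically $1/2$. Assumption~\ref{asm:sc} holds and \eqref{eq:mix} fails. With three equally weighted moments, the estimator of \citet{KO2023} minimizes $\sum_{\gamma=1}^3|2^{-\gamma}-w_2|$, so it predicts $1/4$.
\end{remark}

\subsection{The Counterfactual Distribution}

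The correction in \eqref{eq:corr} moves over time with the donors' means, so time weights remove it. We consider one post-treatment period and discard the others.

\begin{corollary}\label{cor:sdid}
Let $T=T_0+1$, let Assumption~\ref{asm:sc} hold, and let $g_0$ be regular. Suppose that $w\in\Delta^J$ satisfies \eqref{eq:sc} for $g_0$ in the pre-treatment periods. Suppose also that $v\in\R^{T_0}$ makes $F_{jT}(g_0)-\sum_{s\le T_0}v_sF_{js}(g_0)$ the same for all donors $j$. Then
\begin{equation}\label{eq:sdid}
F_{0T}=\sum_{j=1}^Jw_jF_{jT}+\sum_{s\le T_0}v_s\Big(F_{0s}-\sum_{j=1}^Jw_jF_{js}\Big).
\end{equation}
\end{corollary}

If the donors' pre-treatment mean paths in levels are affinely independent, then $g_0(y)=y$ is regular and both sets of weights exist. Weights that balance only means then give every counterfactual quantile. As in \citet{RS2023}, nonnegativity of the right side of \eqref{eq:sdid} is a testable implication.

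\subsection{Imperfect Balance}

Now let $g$ range over bounded Borel functions, and let $\sd(g)$ be the standard deviation of $g$ under the pooled law $(NT)^{-1}\sum_{j,t}F_{jt}$. Write $D^w_t=F_{0t}-\sum_jw_jF_{jt}$, and define
\begin{align*}
\epsilon&=\sup_{\sd(g)\le1}\ \min_{w\in\Delta^J}\|D^w(g)\|,\\
\epsilon_k&=\inf_{w\in\Delta^J,\,\lambda,\,H}\ \sup_{\sd(g)\le1}\Big\|\Big(D^w_t(g)-\sum_{f=1}^k\lambda_{tf}H_f(g)\Big)_t\Big\|.
\end{align*}
In $\epsilon$, the weights are chosen after the transformation. In $\epsilon_k$, they are chosen once, and $k$ regimes are allowed. Let $\bar b=\max_j\sup_{\sd(g)\le1}\|D^{e_j}(g)\|$ be the largest imbalance of a single donor.

\begin{theorem}\label{thm:scapprox}
For every panel and every $k\ge1$,
\[
\epsilon_{J-1}\le\epsilon\le\epsilon_0
\qquad\text{and}\qquad
\epsilon_k\le\epsilon+C\,\bar b\,\sqrt{\frac{\log J}{k}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:approx}. Any balance that scale-specific weights achieve is therefore achieved by one mixture and $J-1$ regimes. If a small fixed multiple of $\bar b$ is tolerated, the number of regimes is only logarithmic in $J$.

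\section{Linear Factor Models in Every Scale}\label{sec:factor}

\subsection{The Exact Case}

\begin{proposition}\label{prp:exact}
If $\rank F(g)\le r$ for every scale $g$, then $F$ is a two-way mixture of order $r$, and $\rank F(g)\le r$ for every bounded Borel $g$. Conversely, a two-way mixture of order $k$ has $\rank F(g)\le2k$ for every such $g$.
\end{proposition}

The proof, in Appendix~\ref{app:exact}, perturbs a matrix of maximal rank by less than its smallest nonzero singular value. It says nothing about models that hold only approximately. Our main theorem covers that case.

\subsection{Dimension-Free Equivalence}

Let $\mathcal G^\pm$ be the set of Borel functions with values in $\{-1,1\}$, that is, the binary recodings of the outcome. Let $\mathcal G^\uparrow$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$. Define
\[
\rho^\pm_r=\sup_{g\in\mathcal G^\pm}\dist_r\big(F(g)\big),
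\qquad
\rho^\uparrow_r=\sup_{g\in\mathcal G^\uparrow}\dist_r\big(F(g)\big).
\]
These are the worst errors of an $r$-factor model that is refitted for each $g$. We measure arrays of signed measures by
\[
\|D\|_\mm^2=\sup\Big\{\sum_\gamma\|D(g_\gamma)\|^2:\ \sum_\gamma g_\gamma(y)^2\le1\text{ for all }y\Big\},
\qquad
\|D\|_\uparrow=\sup_{g\in\mathcal G^\uparrow}\|D(g)\|,
\]
where the first supremum is over finite families of Borel functions.

The norm $\|\cdot\|_\mm$ is the largest of all normalized quadratic moment matching criteria. It controls $\|D(g)\|$ for every $|g|\le1$, and it controls weighted sums of polynomial moments, through $g_\gamma(y)=\sqrt{v_\gamma}\,y^\gamma$ with $\sum_\gamma v_\gamma\le1$. The norm $\|\cdot\|_\uparrow$ controls the distribution functions at every threshold. Dividing all these quantities by $\sqrt{NT}$ turns them into root mean squared errors.

\begin{theorem}[Main theorem]\label{thm:main}
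Let $F$ be any $N\times T$ array of probability laws, and let $r,k\ge1$.
\begin{enumerate}
\item[(i)] There is a two-way mixture $\widetilde F$ of order $54r$ with
\[
\|F-\widetilde F\|_\mm\le8\,\rho^\pm_r .
\]
This holds on any measurable outcome space.
\item[(ii)] There is a two-way mixture $\widetilde F$ of order $54r$ with
\[
\|F-\widetilde F\|_\uparrow\le11\sqrt r\,\rho^\uparrow_r .
\]
\item[(iii)] Conversely, every two-way mixture $\widetilde F$ of order $k$ satisfies $\rho^\pm_{2k}\le\|F-\widetilde F\|_\mm$ and $\rho^\uparrow_{2k}\le\|F-\widetilde F\|_\uparrow$.
\item[(iv)] The factor $\sqrt r$ in (ii) cannot be reduced by raising the order. For all $r$ and $k$, there is a panel whose $\|\cdot\|_\uparrow$-distance from the two-way mixtures of order $k$ is positive and at least $\frac12\sqrt r\,\rho^\uparrow_r$.
\end{enumerate}
In (i) and (ii), one can take $F-\widetilde F=P^\perp FQ^\perp$ for projections $P,Q$ of rank at most $54r$.
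\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is to shrink the unit and time directions by matrices $S$ and $R$, chosen against the least favorable family of moments with a log-determinant penalty. Suppose that many directions were shrunk. The first-order conditions would then produce a single random transformation whose mean matrix is far from every matrix of rank $r$, contrary to the hypothesis. So only $O(r)$ directions are shrunk, and these are the types and regimes.

\subsection{Common Weights for All Moments}

The theorem gives an approximate form of \eqref{eq:sdid}, with signed weights and no regularity condition.

\begin{corollary}\label{cor:common}
Outside a set of at most $108r$ units and a set of at most $108r$ periods, there are weights $(w_{ij})_{j\ne i}$ and $(v_{ts})_{s\ne t}$ with the following property. The array
\[
E_{it}=F_{it}-\sum_{j\ne i}w_{ij}F_{jt}-\sum_{s\ne t}v_{ts}\Big(F_{is}-\sum_{j\ne i}w_{ij}F_{js}\Big),
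\]
indexed by the remaining units and periods, satisfies $\|E\|_\mm\le32\rho^\pm_r$.
\end{corollary}

\begin{proof}
Take $P,Q$ from Theorem~\ref{thm:main}(i). Their traces are at most $54r$, so at most $108r$ diagonal entries of each exceed $1/2$. For the other indices, put $w_{ij}=P_{ij}/(1-P_{ii})$ and $v_{ts}=Q_{ts}/(1-Q_{tt})$. Then $E_{it}=(P^\perp FQ^\perp)_{it}/\{(1-P_{ii})(1-Q_{tt})\}$, and the denominator is at least $1/4$.
\end{proof}

\section{Distribution Estimation by Moment Matching}\label{sec:est}

Comparative case studies usually record one number per unit and period, so no $F_{jt}$ is observed. We now estimate the counterfactual law at the first treated date from such data. In this section, the treated unit is denoted by $\iota$ and that date by $\tau$.

\begin{assumption}\label{asm:indep}
Given $F$, the outcomes $Y_{jt}$ are independent of one another and of $(\iota,\tau)$.
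\end{assumption}

Treatment assignment may depend on $F$, and hence on all unobserved factors. Probabilities and expectations below are conditional on $F$.

\subsection{The Estimator}

Fix a target cell $(i,t)$ and put $\eta=6\sqrt{N+T}$. For $g\in\mathcal G^\pm$, form
\[
\widehat A=\big(g(Y_{js})\big)_{j\ne i,\,s<t},\qquad
\widehat b=\big(g(Y_{jt})\big)_{j\ne i},\qquad
\widehat a=\big(g(Y_{is})\big)_{s<t}.
\]
Obtain $\widetilde A$ from $\widehat A$ by deleting the singular values that are at most $2\eta$. Let $\widehat m(g)$ be $\widehat a^\top\widetilde A^+\widehat b$ clipped to $[-1,1]$, where $+$ denotes the pseudoinverse. For $t=1$, put $\widehat m(g)=0$.

We apply this estimate to Walsh moments. Fix thresholds $y_1<\dots<y_{2^L-1}$ and let $x(y)=\#\{k:y_k<y\}$. For an integer $0\le x<2^L$ with binary digits $x_1,\dots,x_L$, most significant first, and for $\gamma\in\{0,1\}^L$, put $\psi_\gamma(x)=(-1)^{\sum_\ell\gamma_\ell x_\ell}$. Set $g_\gamma(y)=\psi_\gamma(x(y))$. The estimated distribution function is
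\begin{equation}\label{eq:est}
\widehat F_{it}(y_k)=\frac{k}{2^L}+\sum_{\gamma\ne0}c_{k\gamma}\,\widehat m(g_\gamma),
\qquad
c_{k\gamma}=2^{-L}\sum_{x<k}\psi_\gamma(x).
\end{equation}
It requires $2^L-1$ singular value decompositions and no knowledge of the number of factors.

\subsection{Convergence Analysis}

Let $A,b,a$ be the expectations of $\widehat A,\widehat b,\widehat a$. The sizes of the unit and time weights are measured by
\begin{align*}
\alpha(g)&=\min\{\|w\|:\ A^\top w=a,\ b^\top w=F_{it}(g)\},\\
\beta(g)^2&=\min_v\{\|v\|^2+\eta^{-2}\|b-Av\|^2\}.
\end{align*}
Put $e(g)=\min\{1,\ \alpha^2+\beta^2+\eta^2\alpha^2\beta^2+r/\eta^2\}$, and put $e(g)=1$ if no such $w$ exists. Let $\pi_\gamma=2^{1-\ell}/L$ when the last nonzero digit of $\gamma$ is the $\ell$th. These numbers sum to one. Finally, write
\[
\mathcal L_{it}=\max_k\big|\widehat F_{it}(y_k)-F_{it}([0,y_k])\big|^2,\qquad n=\min(N,T).
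\]

\begin{theorem}\label{thm:est}
Suppose that Assumption~\ref{asm:indep} holds and that $\rank F(g)\le r$ for every scale $g$.
\begin{enumerate}
\item[(i)] For every cell, $\E\mathcal L_{it}\le CL^2\sum_{\gamma\ne0}\pi_\gamma\, e(g_\gamma)$.
\item[(ii)] If $\Pr(\iota=i,\tau=t)\le\Gamma/(NT)$ for all $(i,t)$, then
\[
\E\mathcal L_{\iota\tau}\le\frac{C\,\Gamma\, r^2L^2\log(1+n)}{n}.
\]
\item[(iii)] If $(\iota,\tau)$ is uniform, every estimator has worst-case risk at least $c/n$, even for $r=L=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:est}. Part (ii) requires no stationarity, incoherence or lower bound on factor strength. Suppose that $r$ and $\Gamma$ are fixed and that the distribution functions are uniformly H\"older continuous. An equally spaced grid with $L$ of order $\log n$ then gives error $O(n^{-1/2}\log^{3/2}n)$ uniformly in $y$.

\begin{remark}[Low rank at each threshold is not enough]
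Number the cells row by row. Let cell $p$ be a point mass at $(2p-1)/(2NT)$ or at $2p/(2NT)$, according to independent fair coins. For each $y$, the matrix $(F_{jt}([0,y]))$ has rows of ones, rows of zeros and at most one other row, so its rank is at most two. The other cells carry no information about the target's coin. Every estimator therefore has risk at least $1/4$ on a grid containing these points.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Justification of Fine-Grained Models}

The fine-grained model of \citet{Shi2022}, which \citet{KO2023} use to support \eqref{eq:mix}, has types but no regimes. This structure corresponds to a stronger invariance, in which the recoding may change from period to period, as when a poverty line is revised. Define
\[
\rho^{\mathrm{per}}_r=\sup_{g_1,\dots,g_T\in\mathcal G^\pm}\dist_r\Big(\big(F_{jt}(g_t)\big)_{j,t}\Big).
\]

\begin{corollary}\label{cor:period}
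There are a projection $P$ of rank at most $54r$ and a set $\mathcal E$ of at most $108r$ periods such that
\[
\sum_{t\notin\mathcal E}\ \sup_{|g|\le1}\|P^\perp F_{\cdot t}(g)\|^2\le128\,(\rho^{\mathrm{per}}_r)^2 .
\]
Conversely, for any $P$ and $\mathcal E$, the left side is at least $(\rho^{\mathrm{per}}_k)^2$ with $k=\rank P+|\mathcal E|$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) to the laws of the pairs $(t,Y_{jt})$. Fix functions $|g_t|\le1$ and let $X=(F_{jt}(g_t))$. For all signs $\varepsilon_t$, we have $\|P^\perp X\,\mathrm{diag}(\varepsilon)Q^\perp\|\le8\rho^{\mathrm{per}}_r$. Averaging the square over the signs gives $\sum_t(1-Q_{tt})\|P^\perp X_{\cdot t}\|^2\le64(\rho^{\mathrm{per}}_r)^2$. Take $\mathcal E=\{t:Q_{tt}>1/2\}$ and maximize over each $g_t$. For the converse, keep the columns of $X$ in $\mathcal E$ and apply $P$ to the others. The result has rank at most $k$.
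\end{proof}

\subsection{Limitations}

The components of a two-way mixture are signed measures, so they need not be actual subpopulations. The numerical constants have not been optimized, and we do not claim that the factor $r^2L^2\log(1+n)$ in Theorem~\ref{thm:est} is sharp. The structural results hold for every $J$ and make no sampling assumptions. The estimation result needs conditional independence and many donors. In particular, it does not remove the fixed-$J$ bias of \citet{FP2021}.

\section{Conclusion}

Mixture models entered the SC literature as a convenient sufficient condition. We have shown that they are close to necessary for any analysis that does not commit to a scale. The only other admissible component consists of time regimes, and time weights remove it. For factor models, the equivalence survives misspecification with constants that do not depend on the panel. The same invariance makes the entire counterfactual distribution estimable from aggregate data.

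\appendix

\section{Proofs of the Exact Results}\label{app:exact}

\textbf{Additional notation.}
For $y\in\R$, let $h_y=\one\{\cdot>y\}$. A finite signed measure that integrates every $h_y$ to zero is zero. If $g$ is a scale, so is $g+sh_y$ for $s\ge0$. Let $B(g)$ be the $T\times J$ matrix with entries $F_{0t}(g)-F_{jt}(g)$, so that $B(g)w=D^w(g)$ for $w\in\Delta^J$.

\begin{lemma}[\citealp{Fla1962}]\label{lem:fl}
If $\rank(X+sZ)\le\rank X$ for all $s>0$, then $Z(\ker X)\subset\im X$.
\end{lemma}

\begin{proof}
Let $Xu_1,\dots,Xu_p$ be a basis of $\im X$, and let $Xw=0$. If $Zw\notin\im X$, then for small $s>0$ the $p$ vectors $(X+sZ)u_k$ and the vector $(X+sZ)w/s=Zw$ are linearly independent. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
(i) Under Assumption~\ref{asm:sc}, the treated mean path is a convex combination of the donors' mean paths. Hence $\im B(g)=V(g)$ for every scale $g$. Lemma~\ref{lem:fl} therefore applies to $X=B(g_0)$ and $Z=B(h_y)$. It gives $D^w(h_y)\in V(g_0)$ for every $y$, so
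\begin{equation}\label{eq:orth}
\sum_tu_tD^w_t=0\qquad\text{for all }u\perp V(g_0).
\end{equation}
Let the columns of $\lambda$ be an orthonormal basis of $V(g_0)$, and put $H_f=\sum_t\lambda_{tf}D^w_t$. Then \eqref{eq:corr} follows.

(ii) The mixture model implies Assumption~\ref{asm:sc}. Conversely, let $w$ and $w'$ be weights for two regular scales. By (i), the measures $D^w_t-D^{w'}_t=\sum_j(w'_j-w_j)F_{jt}$ span at most $2J-2$ dimensions. Hence $w=w'$.

Rank is lower semicontinuous, so if $g_0$ is regular, then $g_0+sh_y$ is regular for small $s>0$. Thus $B(g_0+sh_y)w=0=B(g_0)w$. It follows that $D^w(h_y)=0$ for every $y$, which is \eqref{eq:mix}.

(iii) Let $U$ be uniform on $\{0,1/J,\dots,1\}$, and let $\nu_k=(\delta_{k/J}-\delta_{(k-1)/J})/(J+1)$ for $k=1,\dots,J$. Index the periods by pairs $k<l$. In period $(k,l)$, donor $k$ has law $U+\nu_l$, donor $l$ has law $U-\nu_k$, and every other unit has law $U$. Then
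\[
D^w_{(k,l)}=w_l\nu_k-w_k\nu_l.
\]
For a scale $g$, every $\nu_k(g)$ is positive, and weights proportional to $\nu_k(g)$ satisfy \eqref{eq:sc}. For any $w\in\Delta^J$, choose $k$ with $w_k>0$. The $J-1$ measures $w_l\nu_k-w_k\nu_l$, $l\ne k$, are linearly independent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdid}]
The vector $u=(-v,1)$ is orthogonal to $V(g_0)$. The vector $B(g_0)w$ lies in $V(g_0)$ and has zero pre-treatment entries, so its last entry is zero too. Hence \eqref{eq:orth} applies, and for this $u$ it is \eqref{eq:sdid}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:exact}]
Let $g_0$ maximize $\rank F(g)$ over scales, and let $P,Q$ project onto the column and row spaces of $F(g_0)$. Lemma~\ref{lem:fl} gives $P^\perp F(h_y)Q^\perp=0$ for all $y$. Hence $P^\perp FQ^\perp=0$.

If a matrix $Z$ is orthogonal to every $F(h_y)$, then $\sum_{j,t}Z_{jt}F_{jt}=0$. So for every bounded Borel $g$, the matrix $F(g)$ is a finite combination $\sum_kz_kF(h_{y_k})$. The minors of order $r+1$ of $z_0F(g_0)+\sum_kz_kF(h_{y_k})$ are polynomials in $z$ that vanish on the positive orthant. They therefore vanish identically, and $\rank F(g)\le r$.

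For the converse, each of the two sums in the definition contributes rank at most $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:scapprox}}\label{app:approx}

The inequality $\epsilon\le\epsilon_0$ is immediate. Each measure $F_{0t}-F_{jt}$ has a bounded density with mean zero with respect to the pooled law. Let $\mathcal H$ be the span of these densities in $L^2$ of that law. We may assume $\mathcal H\ne\{0\}$. The norm on $\mathcal H$ equals $\sd$.

Define $B_w:\mathcal H\to\R^T$ by $B_wg=B(g)w$. The vector $D^w(g)$ depends only on the projection of $g$ onto $\mathcal H$, whose norm is at most $\sd(g)$. Take the columns of $\lambda$ to be the leading $k$ left singular vectors of $B_w$, and put $H_f=\sum_t\lambda_{tf}D^w_t$. This shows that
\begin{equation}\label{eq:sv}
\epsilon_k\le\min_{w\in\Delta^J}\sigma_{k+1}(B_w).
\end{equation}

\textbf{The bound with $J-1$ regimes.}
We use a second-order argument, similar to the index conditions for quadratic maps in \citet[Chapter~20]{AS2004}. Fix $\theta>0$, and let
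\[
\Lambda=\max_{g\in\mathcal H,\,\|g\|=1}\ \min_{w\in\Delta^J}\{\|B_wg\|^2+\theta\|w\|^2\}\le\epsilon^2+\theta.
\]
Let $g^*$ attain the maximum and $w^*$ the corresponding minimum. Define
\[
q_w(g,h)=\langle B_wg,B_wh\rangle+(\theta\|w\|^2-\Lambda)\langle g,h\rangle,
\]
which is a quadratic polynomial in $w$. By the definition of $\Lambda$,
\begin{equation}\label{eq:nonpos}
\min_{w\in\Delta^J}q_w(g,g)\le0\qquad\text{for all }g\in\mathcal H.
\end{equation}
By strong convexity, $q_w(g^*,g^*)\ge\theta\|w-w^*\|^2$ on $\Delta^J$.

Let $\mathcal H_0$ consist of those $h$ for which the derivative of $w\mapsto q_w(g^*,h)$ at $w^*$ vanishes in all directions with zero sum. This subspace has codimension at most $J-1$. Suppose that some $h\in\mathcal H_0$ has $\kappa=q_{w^*}(h,h)>0$. Changing the sign of $h$ if necessary, assume that $q_{w^*}(g^*,h)\ge0$. Write $z=\|w-w^*\|$. There is a finite $M$ such that, for all $w\in\Delta^J$ and $s>0$,
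\[
q_w(g^*+sh,\,g^*+sh)\ge\theta z^2-Msz^2+s^2(\kappa-Mz).
\]
When $Ms\le\theta/2$, the right side is at least $s^2\kappa-M^2s^4/(2\theta)$. This is positive for small $s$, which contradicts \eqref{eq:nonpos}.

Hence $\|B_{w^*}h\|^2\le\Lambda\|h\|^2$ on $\mathcal H_0$, and so $\sigma_J(B_{w^*})^2\le\epsilon^2+\theta$. Use \eqref{eq:sv} and let $\theta\downarrow0$.

\medskip
\textbf{The logarithmic bound.}
Write $B_j=B_{e_j}$, so that $\|B_j\|_\op\le\bar b$. If $k<\log J$, the claim follows from $\epsilon_k\le\bar b$. Assume that $k\ge\log J$.

The sum of the $k$ largest singular values of $B_w$ is the maximum of $\langle Z,B_w\rangle$ over $Z$ with operator norm at most $1$ and nuclear norm at most $k$. By the minimax theorem, there are such a $Z$ and a $w\in\Delta^J$ with $\langle Z,B_j\rangle\ge k\sigma_k(B_w)$ for every $j$.

Take a singular value decomposition $Z=\sum_iz_iu_ig_i^\top$ and independent random signs $\varepsilon_i$. Put $u=\sum_i\varepsilon_i\sqrt{z_i}\,u_i$ and $g=\sum_i\varepsilon_i\sqrt{z_i}\,g_i$. Then $\|u\|\|g\|\le k$. Moreover, $\langle u,B_jg\rangle=\varepsilon^\top W_j\varepsilon$ for a matrix $W_j$ with
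\[
\tr W_j=\langle Z,B_j\rangle,\qquad\|W_j\|_\op\le\bar b,\qquad\|W_j\|\le\bar b\sqrt k.
\]
The Hanson--Wright inequality \citep{RV2013} states that
\[
\Pr\big(|\varepsilon^\top W\varepsilon-\tr W|>x\big)\le2\exp\big(-c\min\{x^2/\|W\|^2,\ x/\|W\|_\op\}\big).
\]
By a union bound, some choice of signs gives $\langle u,B_jg\rangle\ge k\sigma_k(B_w)-C\bar b\sqrt{k\log J}$ for all $j$. By the definition of $\epsilon$, some convex combination of the left sides is at most $\epsilon k$. Divide by $k$ and use \eqref{eq:sv}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Additional notation.}
The \emph{second moment} of a random $N\times T$ matrix $X$ is $K=\E[\vect(X)\vect(X)^\top]$. For symmetric matrices $S$ and $R$, put $K(S,R)=\E\tr(SXRX^\top)$. This depends on $X$ only through $K$, and it is linear in $K$.

\begin{lemma}[Scaling against the least favorable moments]\label{lem:scale}
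Let $\mathcal K$ be a nonempty compact convex set of second moments, and let $\eta>0$. There are $K^*\in\mathcal K$ and matrices $0\prec S\preceq I_N$, $0\prec R\preceq I_T$ with the following properties. If $X$ has second moment $K^*$ and $A=\eta^{-1}S^{1/2}XR^{1/2}$, then
\begin{equation}\label{eq:dyson}
\E AA^\top=I-S,\qquad \E A^\top A=I-R.
\end{equation}
Moreover, with $d=\tr(I-S)=\tr(I-R)$,
\begin{equation}\label{eq:sup}
\max_{K\in\mathcal K}K(S,R)=\eta^2d.
\end{equation}
\end{lemma}

\begin{proof}
For positive definite $S$ and $R$, define
\[
\Psi_K(S,R)=\eta^{-2}K(S,R)+\tr S-\log\det S+\tr R-\log\det R.
\]
The first term is nonnegative. Hence the continuous function $\max_{K\in\mathcal K}\Psi_K$ has compact sublevel sets inside the open cone of positive definite pairs. Let $(S,R)$ minimize it, and let $\mathcal K_0$ be the set of maximizing $K$ at this point.

The set $\mathcal K_0$ is compact and convex. Since $K\mapsto\nabla\Psi_K(S,R)$ is affine, the gradients at $K\in\mathcal K_0$ also form a compact convex set. By Danskin's theorem \citep{Dan1967}, the one-sided derivative of $\max_K\Psi_K$ in any direction is the largest directional derivative over $\mathcal K_0$. If the set of gradients did not contain zero, a separating hyperplane would give a direction of descent. So some $K^*\in\mathcal K_0$ has zero gradient:
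\[
S^{-1}=I+\eta^{-2}\E XRX^\top,\qquad R^{-1}=I+\eta^{-2}\E X^\top SX.
\]
Conjugating by $S^{1/2}$ and $R^{1/2}$ gives \eqref{eq:dyson}, and hence $S,R\preceq I$. Taking traces gives $\tr(I-S)=\tr(I-R)=\eta^{-2}K^*(S,R)$. Since $K^*\in\mathcal K_0$, this proves \eqref{eq:sup}.
\end{proof}

\begin{lemma}[The spectrum is spread out]\label{lem:spread}
Let $A$ be a centered random matrix with finite fourth moments that satisfies \eqref{eq:dyson}. Let $Z=m^{-1/2}\sum_{l=1}^mA_l$, where the $A_l$ are independent copies of $A$. Then
\[
\E\dist_k(Z)^2\ge d-\sqrt{k\big(3d+m^{-1}\E\|A\|^4\big)}.
\]
If $A$ is Gaussian, then $\E\dist_k(A)^2\ge d-\sqrt{3kd}$.
\end{lemma}

\begin{proof}
Expand $\E\tr(ZZ^\top ZZ^\top)$. A term in which some index appears exactly once has mean zero. The terms with four equal indices contribute at most $m^{-1}\E\|A\|^4$. The three pairings satisfy
\begin{align*}
\E\tr(A_1A_1^\top A_2A_2^\top)&=\tr\{(I-S)^2\}\le d,\\
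\E\tr(A_1A_2^\top A_2A_1^\top)&=\tr\{(I-R)^2\}\le d,\\
\E\tr(A_1A_2^\top A_1A_2^\top)&\le\E\|A_1A_2^\top\|^2=\tr\{(I-R)^2\}\le d.
\end{align*}
Thus $\E\sum_i\sigma_i(Z)^4\le3d+m^{-1}\E\|A\|^4$. Also $\E\|Z\|^2=d$, and the Cauchy--Schwarz inequality gives
\[
\dist_k(Z)^2=\|Z\|^2-\sum_{i\le k}\sigma_i(Z)^2\ge\|Z\|^2-\Big(k\sum_i\sigma_i(Z)^4\Big)^{1/2}.
\]
Take expectations and apply Jensen's inequality. In the Gaussian case, $Z$ has the law of $A$ for every $m$, so we may let $m\to\infty$.
\end{proof}

\textbf{From scaling to projections.}
In the setting of Lemma~\ref{lem:scale}, let $P$ and $Q$ project onto the eigenspaces of $S$ and $R$ with eigenvalues below $1/2$. Their ranks are at most $2d$. Since $P^\perp\preceq2S$ and $Q^\perp\preceq2R$, \eqref{eq:sup} gives
\begin{equation}\label{eq:round}
\max_{K\in\mathcal K}K(P^\perp,Q^\perp)\le4\eta^2d.
\end{equation}
In each of parts (i) and (ii), it remains to choose $\mathcal K$ and $\eta$ and to show that $d<27r$.

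\begin{proof}[Proof of part (i)]
Write $\rho=\rho^\pm_r$. Let $\mathcal K^\circ$ be the set of matrices $\sum_\gamma\vect F(g_\gamma)\vect F(g_\gamma)^\top$, over finite families with $\sum_\gamma g_\gamma^2\equiv1$. This set is convex, as one sees by rescaling and concatenating two families. It is bounded, because $\sum_\gamma F_{jt}(g_\gamma)^2\le1$ by Jensen's inequality. Apply Lemma~\ref{lem:scale} to its closure $\mathcal K$, with any $\eta>4\rho/\sqrt{27r}$.

Put $\Phi(g)=\eta^{-1}S^{1/2}F(g)R^{1/2}$. A family with $\sum_\gamma g_\gamma^2\le1$ can be completed to one with equality by adding one function. Hence \eqref{eq:sup} implies that every finite or countable family $(f_k)$ satisfies
\begin{equation}\label{eq:self}
\sum_k\|\Phi(f_k)\|^2\le d\,\sup_y\sum_kf_k(y)^2 .
\end{equation}

Fix a family with $\sum_\gamma g_\gamma^2\equiv1$, and let $K\in\mathcal K^\circ$ be its matrix. For independent standard normal variables $\xi_\gamma$, put $\xi(y)=\sum_\gamma\xi_\gamma g_\gamma(y)$. Then $F(\xi)$ is a centered Gaussian matrix with second moment $K$. With the convention $\operatorname{sign}0=1$, decompose
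\[
\xi(y)=\sqrt{2/\pi}\,\operatorname{sign}\xi(y)+\omega(y).
\]
Each $\xi(y)$ is standard normal, so $\E\,\omega(y)^2=1-2/\pi$ for every $y$.

Let $(\phi_k)$ be an orthonormal basis of the square-integrable functions of $(\xi_\gamma)$, and let $f_k(y)=\E[\phi_k\,\omega(y)]$. By Parseval's identity, $\sum_kf_k(y)^2=1-2/\pi$. By Fubini's theorem, $\E[\phi_k\Phi(\omega)]=\Phi(f_k)$. Parseval's identity and \eqref{eq:self} now give
\[
\E\|\Phi(\omega)\|^2=\sum_k\|\Phi(f_k)\|^2\le(1-2/\pi)\,d.
\]
The function $\operatorname{sign}\xi$ belongs to $\mathcal G^\pm$, and $S^{1/2},R^{1/2}$ are contractions. Hence $\dist_r(\Phi(\operatorname{sign}\xi))\le\rho/\eta$. Combining the two bounds,
\begin{equation}\label{eq:upper}
\big(\E\dist_r(\Phi(\xi))^2\big)^{1/2}\le\sqrt{2/\pi}\,\frac{\rho}{\eta}+\sqrt{(1-2/\pi)\,d}.
\end{equation}

The left side is a continuous function of $K$. Indeed, $\vect F(\xi)$ has the law of $K^{1/2}$ times a standard normal vector, and $\dist_r$ is Lipschitz. So \eqref{eq:upper} also holds for the centered Gaussian matrix with second moment $K^*$.

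Suppose that $d\ge27r$. For $K^*$, Lemma~\ref{lem:spread} bounds the left side of \eqref{eq:upper} below by $\sqrt{2d/3}$. Since $\sqrt{2/3}-\sqrt{1-2/\pi}>1/5$ and $\sqrt{2/\pi}<4/5$, we obtain $\eta\sqrt d\le4\rho$. This contradicts the choice of $\eta$.

Thus $d<27r$. The projections in \eqref{eq:round} have rank at most $54r$, and
\[
\|P^\perp FQ^\perp\|_\mm\le2\eta\sqrt{27r}.
\]
Pairs of projections of rank at most $54r$ form a compact set, on which the left side is continuous. Letting $\eta\downarrow4\rho/\sqrt{27r}$ gives the bound $8\rho$. The argument used only that the outcome space is measurable.
\end{proof}

\begin{proof}[Proof of part (ii)]
Write $\rho=\rho^\uparrow_r$. The closure $\mathcal X$ of $\{F(g):g\in\mathcal G^\uparrow\}$ is compact and convex, and $\dist_r\le\rho$ on it. Let $\mathcal K$ be the convex hull of $\{\vect(W)\vect(W)^\top:W\in\mathcal X\}$, which is compact. Apply Lemma~\ref{lem:scale} with any $\eta>\rho$.

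We can realize $K^*$ as the second moment of $X=\varepsilon W$, where $W$ takes finitely many values in $\mathcal X$ and $\varepsilon$ is an independent random sign. By \eqref{eq:sup}, the corresponding matrix $A$ always satisfies $\|A\|^2\le d$.

Take $m=9r$ independent copies. Grouping them by sign gives
\[
m^{-1}\sum_l\varepsilon_lW_l=pW^+-(1-p)W^-,\qquad p\in[0,1],\quad W^\pm\in\mathcal X.
\]
This matrix is within $\rho$ of a matrix of rank at most $2r$. Hence the matrix $Z$ of Lemma~\ref{lem:spread} satisfies $\dist_{2r}(Z)^2\le m\rho^2/\eta^2<9r$. If $d\ge27r$, however, that lemma gives
\[
\E\dist_{2r}(Z)^2\ge d-\sqrt{6rd+2d^2/9}\ge d/3\ge9r.
\]
So $d<27r$, and \eqref{eq:round} gives $\|P^\perp FQ^\perp\|_\uparrow\le2\eta\sqrt{27r}$. Let $\eta\downarrow\rho$ as before, and note that $2\sqrt{27}<11$.
\end{proof}

\begin{proof}[Proof of parts (iii) and (iv)]
Part (iii) holds because $\rank\widetilde F(g)\le2k$ for every $g$.

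For (iv), let $N=T=n$ be a power of two with $2k+1\le3n/4$ and $n>r$. Let $u_1,\dots,u_n\in\{-1,1\}^n$ be orthogonal, and put $\theta=1/(2n+2)$. Define laws on $\{0,1/n,\dots,1\}$ by
\[
F_{jt}\big([l/n,1]\big)=1-\frac{l}{n+1}+\theta\,(u_lu_l^\top)_{jt},\qquad l=1,\dots,n.
\]
These numbers lie in $[0,1]$ and are nonincreasing in $l$, so they do define laws.

For $g\in\mathcal G^\uparrow$, the matrix $F(g)$ is a multiple of $\one\one^\top$ plus $\theta\sum_lp_lu_lu_l^\top$, where the increments $p_l=g(l/n)-g((l-1)/n)$ are nonnegative and sum to at most one. Keep the constant term and the $r-1$ largest increments. Each remaining increment is at most $1/r$, so their squares sum to at most $1/r$. Hence $\rho^\uparrow_r\le\theta n/\sqrt r$.

Let $\widetilde F$ be a two-way mixture of order $k$, with projections $P,Q$. Enlarge $P$ so that its range contains $\one$. The average over $l$ of $(\|Pu_l\|^2+\|Qu_l\|^2)/n$ is at most $(2k+1)/n\le3/4$. For an index $l$ at which this quantity is at most $3/4$, take $g=\one\{\cdot\ge l/n\}$. Then
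\[
\|(F-\widetilde F)(g)\|\ge\|P^\perp F(g)Q^\perp\|=\theta\,\|P^\perp u_l\|\,\|Q^\perp u_l\|\ge\theta n/2\ge\tfrac12\sqrt r\,\rho_r^\uparrow.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

By Proposition~\ref{prp:exact}, $\rank F(g)\le r$ for every $g\in\mathcal G^\pm$.

\medskip
\textbf{One moment.}
We first show that
\begin{equation}\label{eq:one}
\E\big(\widehat m(g)-F_{it}(g)\big)^2\le C\,e(g).
\end{equation}
The error is at most $2$, so we may assume that $e(g)<1$. Let $w$ and $v$ attain $\alpha$ and $\beta$. Write $b=Av+f$, so that $\|v\|\le\beta$ and $\|f\|\le\eta\beta$.

For unit vectors $x,z$, Hoeffding's inequality gives $\Pr(x^\top(\widehat A-A)z>s)\le e^{-s^2/2}$. The operator norm is at most twice the maximum of this form over $1/4$-nets of the two spheres, and the nets can be chosen to contain at most $9^{N+T}$ pairs. Taking $s=\eta/2$ shows that $\|\widehat A-A\|_\op\le\eta$ outside an event of probability at most $e^{-2(N+T)}$. That event contributes at most $C/\eta^2$ to the left side of \eqref{eq:one}.

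Condition on a value of $\widehat A$ with $\|\widehat A-A\|_\op\le\eta$, and put $E=A-\widetilde A$. By Weyl's inequality, $\rank\widetilde A\le r$. Also $\|\widetilde A^+\|_\op\le1/(2\eta)$ and $\|E\|_\op\le3\eta$. Hence $A\widetilde A^+$ and $\widetilde A^+A$ have operator norm at most $5/2$, and
\[
(A\widetilde A^+-I)A=E\widetilde A^+\widetilde A+(A\widetilde A^+-I)E
\]
has operator norm at most $27\eta/2$. Before clipping, the conditional bias therefore satisfies
\[
|a^\top\widetilde A^+b-F_{it}(g)|=|w^\top(A\widetilde A^+-I)(Av+f)|\le17\,\eta\alpha\beta.
\]
The entries of $\widehat a$ and $\widehat b$ are independent of one another and of $\widehat A$, and their variances are at most one. The conditional variance is thus at most
\[
\|a^\top\widetilde A^+\|^2+\|\widetilde A^+b\|^2+\|\widetilde A^+\|^2\le\tfrac{25}{4}\alpha^2+9\beta^2+\frac{r}{4\eta^2}.
\]
Clipping cannot increase the error, so \eqref{eq:one} follows. For $t=1$, it follows directly from $|F_{it}(g)|=|w^\top b|\le\eta\alpha\beta$.

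\medskip
\textbf{Part (i).}
By orthogonality of the Walsh functions, $\one\{y\le y_k\}=\one\{x(y)<k\}=\sum_\gamma c_{k\gamma}g_\gamma(y)$. Suppose that the last nonzero digit of $\gamma$ is the $\ell$th. Then $\psi_\gamma$ takes opposite constant values on the two halves of each dyadic block of length $2^{L-\ell+1}$. Hence $|c_{k\gamma}|\le2^{-\ell}=L\pi_\gamma/2$. Jensen's inequality gives
\begin{equation}\label{eq:walsh}
\mathcal L_{it}\le\frac{L^2}{4}\sum_{\gamma\ne0}\pi_\gamma\big(\widehat m(g_\gamma)-F_{it}(g_\gamma)\big)^2,
\end{equation}
and \eqref{eq:one} completes the proof.

\medskip
\textbf{Part (ii).}
Fix $g\in\mathcal G^\pm$. Let $M=F(g)$ have columns $m_t$, and let $\Pi$ project onto its column space, so that $\sum_i\Pi_{ii}\le r$. At most $2r$ units have $\Pi_{ii}>1/2$. For each other unit, the weights $w_j=\Pi_{ij}/(1-\Pi_{ii})$ reproduce row $i$ of $M$. They give $\alpha^2\le\Pi_{ii}/(1-\Pi_{ii})\le2\Pi_{ii}$.

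Adding row $i$ to the minimization that defines $\beta$ can only increase its value. Therefore
\[
\beta^2\le\beta_t^2\coloneqq m_t^\top\Big(\eta^2I+\sum_{s<t}m_sm_s^\top\Big)^{-1}m_t\le N/\eta^2\le1.
\]
The determinant formula for rank-one updates, used as in \citet{LW1982}, gives
\[
\sum_t\beta_t^2\le2\sum_t\log(1+\beta_t^2)=2\log\det(I+\eta^{-2}MM^\top)\le2r\log(1+n).
\]
The average of $e(g)$ over the $NT$ target cells is consequently at most
\[
\frac{4r}{N}+\frac{2r\log(1+n)}{T}+\frac{4r^2\eta^2\log(1+n)}{NT}+\frac r{\eta^2}\le\frac{Cr^2\log(1+n)}{n}.
\]
Combine this with part (i), Assumption~\ref{asm:indep} and the bound on the assignment probabilities.

\medskip
\textbf{Part (iii).}
Let all treated outcomes be zero, and take $y_1=1/2$. If $N\le T$, let every untreated outcome in period $t$ be Bernoulli$(p_t)$, where the $p_t$ are independent and uniform on $\{1/2\pm1/(8\sqrt n)\}$. If $T<N$, use the same construction by unit. In both cases $\rank F(g)\le1$ for all $g$.

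Fewer than $n$ observations depend on the target's parameter. Each has Kullback--Leibler divergence at most $4/(15n)$ between the two parameter values. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. Le Cam's two-point bound then gives Bayes risk at least $c/n$. \qed

\end{document}
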